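# Non-Hierarchical Replica Symmetry Breaking in Min-Max Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Min-max problems can be treated as two-temperature systems and analyzed with a negative number of replicas. Such calculations assume a simple hierarchical structure for the replicas, and Parisi's scheme is the natural candidate for improving them. This study constructs bilinear games in which no Parisi hierarchy describes the maximizer.

The main example is a Sherrington–Kirkpatrick game with $\{0,1\}$ spins, where the minimizer chooses real fields that hold each mean occupation at $\varepsilon$. For small $\varepsilon$ and low temperatures, we prove that the maximizer's distribution is not ultrametric in Hamming distance, and that the number of coexisting densities grows without bound as $\varepsilon\to0$. Both properties survive all sufficiently small extensive perturbations.

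For deterministic games with block-constant coefficients, the replica-symmetric saddle point can return the max-min value instead of the min-max value. At coupling rank $k$, we show that $k+1$ groups of replicas always suffice and are sometimes necessary. Moreover, every finite arrangement of clusters occurs stably in some such game, up to an arbitrarily small distortion.

## 1 Introduction

Min-max optimization underlies zero-sum games, adversarial learning and generative models. To study its typical behavior in high dimensions, Ichikawa and Hukushima (2024), following Varga (1998), give each player a temperature. They replicate the maximizer $p$ times, impose a symmetric ansatz, and continue the result to $p=-\beta_{\min}/\beta_{\max}$. They support this procedure with a theorem on rank-one bilinear games and state that it extends to finite rank. Ichikawa (2026) applies the same scheme to random matrix games.

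How far can the procedure be extended? In ordinary mean-field spin glasses, a failure of replica symmetry (RS) is repaired by Parisi's hierarchical ansatz. There is a general reason for this: a perturbation too small to change the free energy density makes the Gibbs measure ultrametric (Panchenko, 2013). One might expect the same for min-max problems.

This study shows that the expectation is false, already for bilinear games. The minimizer moves to a point where macroscopically different replies are tied. When a perturbation breaks the tie, the minimizer restores it. The tied replies need not form a hierarchy.

We prove three groups of results.

- **The range of the RS formula.** In the rank-one family of Ichikawa and Hukushima, we give a game whose only RS saddle point has the wrong value. For block-constant games of coupling rank $k$, the sharp number of replica groups is $k+1$ (Proposition 3.1 and Theorem 3.2).
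- **Arbitrary geometry.** Any finite set of configurations, altered on an arbitrarily small fraction of sites, is the stable low-temperature cluster structure of such a game (Theorem 3.3).
- **A natural disordered example.** In a Sherrington–Kirkpatrick (SK) game with small mean occupation $\varepsilon$, ultrametricity fails stably at low temperatures. Any prescribed number of distinct densities coexist once $\varepsilon$ is small enough (Theorem 4.7).

**Notation.** For $r\in[0,1]^d$, the density is $\bar r=d^{-1}\sum_i r_i$. The normalized Hamming distance is $\rho(y,y')=\|y-y'\|_1/d$, so $1-2\rho$ is the overlap of the corresponding $\pm1$ spins. We write $\mathbf 1$ for the all-ones vector, $e_a$ for a unit coordinate vector, and $H(u)=-u\log u-(1-u)\log(1-u)$. "With high probability" (w.h.p.) and $o(\cdot)$ refer to $d\to\infty$ with the other parameters fixed.

## 2 Statistical Physics Formalism and Stability under Perturbation

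Let $y\in\{0,1\}^d$, and let $x$ range over a hypercube with counting measure or over $\mathbb R^d$ with Lebesgue measure. For a payoff $V$, the two-temperature distribution is
$$
F(x)=\frac1{\beta_{\max}}\log\sum_y e^{\beta_{\max}V(x,y)},\qquad P(x)\propto e^{-\beta_{\min}F(x)},\qquad P(y\mid x)\propto e^{\beta_{\max}V(x,y)}. \tag{1}
$$
For $\beta_{\max}=\infty$, we take $F=\max_yV$ and let $P(\cdot\mid x)$ be uniform on the maximizers. We write $\langle\cdot\rangle_x$ for the conditional average and $\mu$ for the marginal law of $y$.

Independent samples from $\mu$ correspond to replicas of $y$ attached to distinct replicas of $x$. A Parisi overlap matrix of any depth has a constant diagonal and is ultrametric. It therefore describes a measure under which $\bar y$ concentrates and, for each $\Delta>0$,
$$
U_\Delta(\mu):=\mu^{\otimes3}\Big\{\rho(y^2,y^3)\ge\max\big(\rho(y^1,y^2),\rho(y^1,y^3)\big)+\Delta\Big\}\longrightarrow0 .
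$$

An accidental symmetry can violate these properties, so a useful counterexample must be stable. A **$\tau$-perturbation** replaces $V$ by $V+h$, where
$$
|h(x,y)|\le\tau d,\qquad |h(x,y)-h(x',y)|\le\tau\|x-x'\|_1 .
$$
The function $h$ may depend arbitrarily on $y$ and on the disorder. For a positive replica number, these perturbations can remove replica symmetry breaking altogether.

**Proposition 2.1.** *Let $x$ range over a finite set, let $\beta=\beta_{\max}\in(0,\infty)$, and put $\beta_{\min}=-p\beta$ in (1) with $p>0$. For every $V$ and $\tau>0$, some $\tau$-perturbation gives*
$$
\operatorname{Var}_{\mu^{\otimes2}}\rho(y^1,y^2)\le \frac{2}{d\,\tau\beta\min(1,p)} .
$$

*Proof.* Add $u^\top y$ to $V$, and let $\Phi(u)=(p\beta)^{-1}\log\sum_xe^{p\beta F(x)}$. Then $\nabla\Phi=\mathbb Ey$ and
$$
\nabla^2\Phi=\beta\big[\mathbb E\operatorname{Cov}(y\mid x)+p\operatorname{Cov}\langle y\rangle_x\big]\succeq\beta\min(1,p)\operatorname{Cov}_\mu(y).
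$$
At a maximizer of $\Phi(u)-\|u\|^2/(2\tau)$, we have $u\in[0,\tau]^d$ and $\nabla^2\Phi\preceq I/\tau$. The distance $\rho$ is affine in each argument, with coefficients $\pm1/d$. The Efron–Stein inequality gives the claim. ∎

For $p<0$, the two terms of this Hessian have opposite signs. From now on both inverse temperatures are positive.

## 3 Bilinear Min-Max Games

A *block game* is a quadratic payoff on two hypercubes whose sites fall into finitely many classes, each of size proportional to $d$, such that $V=d\,Q(m,n)$. Here $m$ and $n$ are the vectors of class means of $x$ and $y$, and $Q$ is a fixed quadratic polynomial. The *coupling rank* is the rank of $\nabla_m\nabla_nQ$.

Let $S_x(m)$ and $S_y(n)$ be the sums of the class entropies, each weighted by its class size divided by $d$. For finite inverse temperatures, Laplace's method gives the free energy density
$$
f:=\lim_{d\to\infty}\frac{-1}{\beta_{\min}d}\log\sum_xe^{-\beta_{\min}F(x)}=\min_m\max_nG(m,n),\qquad G=Q-\frac{S_x}{\beta_{\min}}+\frac{S_y}{\beta_{\max}} .
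$$
With $p$ replicas the action is $p^{-1}\sum_lG(m,n^l)$. Dividing the replicas into $L$ groups, with positive proportions $w_b$ summing to one, turns it into $\sum_bw_bG(m,n^b)$. An **$L$-group saddle point** is a stationary point of this function:
$$
\nabla_nG(m,n^b)=0,\qquad\sum_bw_b\nabla_mG(m,n^b)=0,\qquad G(m,n^1)=\dots=G(m,n^L). \tag{2}
$$
The RS ansatz is the case $L=1$.

**Proposition 3.1.** *Let each player have one class of $d$ sites, and let $Q=n^2+4mn-2m-3n$. For $\beta_{\min}\ge1$ and $\beta_{\max}>2$, there is exactly one RS saddle point, and its value is strictly below $f$. At zero temperature, $f$ tends to the min-max value $-1$, whereas the RS value tends to the max-min value $-5/4$.*

This game belongs to the family in Theorem 3.1 of Ichikawa and Hukushima (2024). That theorem therefore fails if its "extr" means a stationary value, as it does in replica calculations. If "extr" is read as $\min_m\max_n$, the formula is correct, but its optimizer need not solve the saddle point equations. The next theorem gives the exact repair.

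**Theorem 3.2.** *Every block game of coupling rank $k$ has, at all finite inverse temperatures, a saddle point with at most $k+1$ groups and value $f$. Conversely, for each $k\ge1$ there are a block game of coupling rank $k$ and $c>0$ such that, at all sufficiently low temperatures, every saddle point with at most $k$ groups has value at most $f-c$.*

The groups can be placed almost arbitrarily. Fix $K\ge2$ and a rational probability vector $\alpha$ on $\{0,1\}^K$ with $\alpha_{e_a}>0$ for every $a$. For even $d$ with $d\alpha$ integral, choose $\xi^1,\dots,\xi^K\in\{0,1\}^d$ so that $(\xi_i^1,\dots,\xi_i^K)=v$ at exactly $d\alpha_v$ sites. The condition on $\alpha$ says that each configuration occupies some private sites. It can always be arranged by changing an arbitrarily small fraction of sites.

**Theorem 3.3.** *For each such $\alpha$ and each positive probability vector $\pi\in\mathbb R^K$, there is a block game of coupling rank $K-1$ with the following property. Given $0<\zeta<\min_a\pi_a$, put $B_a=\{y:\rho(y,\xi^a)\le\zeta\}$. There is $\tau>0$ such that, for fixed $\beta_{\min}\in[\zeta,\infty)$ and $\beta_{\max}\in[1/\tau,\infty]$ and any sequence of $\tau$-perturbations,*
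$$
\mu\Big(\bigcup_aB_a\Big)\to1,\qquad\liminf_{d\to\infty}\mu(B_a)\ge\frac{e^{\beta_{\min}(\pi_a-\zeta)}-1}{e^{\beta_{\min}}-1}>0\quad\text{for every }a .
$$

For example, take $(\alpha_{100},\alpha_{010},\alpha_{001},\alpha_{110},\alpha_{101})=(1,2,3,2,1)/9$. All three configurations have density $4/9$, and their distances are $4/9$, $6/9$ and $8/9$. Ultrametricity thus fails stably at rank two, even among clusters of equal density. Appendix A proves the results of this section.

## 4 Sherrington–Kirkpatrick Min-Max Games

The games above were designed to have ties. We now show that a non-hierarchical structure also arises from independent Gaussian couplings.

### 4.1 Settings

**Model.** Let $J$ be symmetric with zero diagonal and independent $\mathcal N(0,1/d)$ entries above the diagonal. For $0<\varepsilon\le1/4$, define
$$
\mathcal H(y)=\tfrac12y^\top Jy,\qquad V(x,y)=\mathcal H(y)+x^\top(y-\varepsilon\mathbf 1),\qquad\Omega=\min_{x\in\mathbb R^d}\max_{y\in\{0,1\}^d}V(x,y).
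$$
We write $\mathcal H_J$ and $\Omega(J)$ when the matrix varies.

**Mixed strategies.** A law $\nu$ on $\{0,1\}^d$ is *feasible* if $\mathbb E_\nu y=\varepsilon\mathbf 1$. Linear programming duality gives
$$
\Omega=\max\{\mathbb E_\nu\mathcal H:\nu\text{ feasible}\}.
$$
A feasible law is *$c$-optimal* if $\mathbb E_\nu\mathcal H\ge\Omega-c\varepsilon d$. The share of the occupation carried by configurations of density at most $\delta$ is
$$
R_\nu(\delta)=\varepsilon^{-1}\mathbb E_\nu[\bar y;\ \bar y\le\delta].
$$

**Gaussian estimates.** The following facts are proved in Appendix B.

**Lemma 4.1.** *For each $a\in(0,1]$ there is $\theta=\theta(a)\in(0,1)$ such that the following hold w.h.p., with uniform error terms.*

1. $\|J\|\le3$ *and* $\mathcal H(\mathbf 1)=o(d)$.
2. $\mathcal H(\sigma)\le0.798\,d$ *for all* $\sigma\in\{\pm1\}^d$.
3. $\mathcal H(y)\le d\,\bar y\sqrt{H(\bar y)}+o(d)$ *for all* $y\in\{0,1\}^d$.
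4. $\Omega\ge0.404\,\varepsilon d$.
5. *For every $r\in[0,1]^d$ with $\bar r\ge a$, some law on $\{0,1\}^d$ has mean $\theta r$ and satisfies $\mathbb E\mathcal H\ge\theta^2ad-o(d)$.*

Item 1 implies
$$
|\mathcal H(y)|\le\tfrac32d,\qquad|\mathcal H(y)-\mathcal H(y')|\le3d\sqrt{\rho(y,y')}. \tag{3}
$$

### 4.2 Mixed-Strategy Calculation

**Thermodynamic limit.** We use the following case of Theorem 1 of Panchenko (2018). Let $\mathcal S\subset\mathbb R^L$ be finite and $\beta>0$. Then $d^{-1}\mathbb E\log\sum\exp\big(\beta\sum_{l\le L}\mathcal H(y^l)\big)$ converges, where the outer sum runs over configurations with $(y_i^1,\dots,y_i^L)\in\mathcal S$ for all $i$. (The diagonal couplings included there contribute $o(1)$.) Letting $\beta\to\infty$ and using Gaussian concentration, the corresponding maximum divided by $d$ converges in probability to a constant.

**Lemma 4.2.** *$\Omega/d$ converges in probability to a constant $\omega(\varepsilon)\in[0.404\,\varepsilon,\varepsilon]$.*

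*Proof.* Suppose first that $\varepsilon L$ is an integer. Let $\Omega_L$ be the maximum of $L^{-1}\sum_l\mathcal H(y^l)$ over binary vectors with $\sum_ly^l=\varepsilon L\mathbf 1$. Then $\Omega_L\le\Omega$, and $\Omega_L/d$ converges by the cited theorem.

Draw $L$ independent samples from an optimal law. At each site, flip as few entries as possible to meet the constraint. The expected total number of flips is at most $d\sqrt L$, so (3) gives $\Omega_L\ge\Omega-3dL^{-1/4}$. Letting $L\to\infty$ proves convergence for rational $\varepsilon$.

Random flips turn a feasible law for $\varepsilon$ into one for $\varepsilon'$, with $\mathbb E\rho=|\varepsilon-\varepsilon'|$. By (3), the two values differ by at most $3d\sqrt{|\varepsilon-\varepsilon'|}$. This gives convergence for all $\varepsilon$. The bounds follow from items 3 and 4. ∎

**Very sparse configurations carry little occupation.**

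**Lemma 4.3.** *For each $a\in(0,1]$ there are $c\in(0,a]$ and $\delta\in(0,1/2]$, with $\sqrt{H(\delta)}\le c$, such that the following holds for all sufficiently small $\varepsilon$. W.h.p., every $c$-optimal $\nu$ has $R_\nu(\delta)<a$.*

*Proof.* Take $\theta=\theta(a)$ and $c=\theta a/3$. Choose $\delta$ as stated, and let $\varepsilon\le\min(\theta,\delta)/2$. Put
$$
r=\varepsilon^{-1}\mathbb E_\nu[y;\ \bar y\le\delta]\in[0,1]^d,\qquad\text{so that }\bar r=R_\nu(\delta).
$$
Item 3 gives
$$
\mathbb E_\nu[\mathcal H;\ \bar y\le\delta]\le c\varepsilon d+o(d). \tag{4}
$$
Suppose that $\bar r\ge a$. By Markov's inequality, $\nu(\bar y\le\delta)\ge1/2\ge\varepsilon/\theta$. Replace this part of $\nu$ by $\varepsilon/\theta$ times the law of item 5, and put the remaining mass at $y=0$. The result is feasible, and the new part contributes at least $3c\varepsilon d-o(d)$. The gain is at least $2c\varepsilon d-o(d)$, which contradicts $c$-optimality. ∎

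**Sparse configurations cannot be avoided.** Sites with very negative total coupling are costly in a dense configuration, but feasibility requires them to be occupied. We measure this cost by comparison with a slightly larger system.

**Lemma 4.4.** *Let $\delta\in(0,1]$, $M=48/\delta$ and $q=\Pr(\mathcal N(0,1)\le-M)$. If $\varepsilon\le1/M$, then w.h.p. every $q$-optimal $\nu$ has $R_\nu(\delta)\ge q/8$.*

*Proof.* Select a $q$-optimal $\nu$ that minimizes $R_\nu(\delta)$, as a measurable function of $J$. Independently choose a uniform set $S$ of $n=\lfloor d/2\rfloor$ sites, and let $\bar y_S$ be the mean of $y$ on $S$. For each $y$ we have $\mathbb E_S|\bar y_S-\bar y|\le n^{-1/2}$. Hence, w.h.p.,
$$
\mathbb E_\nu|\bar y_S-\bar y|=o(1). \tag{5}
$$

*Step 1: resampling.* For $i\notin S$, define the mark $z_i=\sqrt{d/n}\sum_{j\in S}J_{ij}$. For $j\in S$, write $J_{ij}=z_i/\sqrt{nd}+\tilde J_{ij}$. Given $S$, the marks are independent standard Gaussians. They are independent of the residuals $\tilde J$ and of all other couplings.

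Replace each mark $z_i\le-M$ by a fresh standard Gaussian conditioned to exceed $-M$, and keep everything else. Call the resulting marks $z_i'$ and the resulting symmetric matrix $J'$. Then $z_i'\ge z_i$, and
$$
\mathcal H_{J'}(y)-\mathcal H_J(y)=\sqrt{n/d}\,\sum_{i\notin S}(z_i'-z_i)\,y_i\,\bar y_S. \tag{6}
$$
Let $A=\{i\notin S:z_i\le-M,\ z_i'\ge0\}$, and let $\varphi$ be the Gaussian density. Each $i\notin S$ lies in $A$ with probability $q/(2-2q)$. Also $\mathbb E(z_i'-z_i)=\varphi(M)/(1-q)\le2Mq$. By the law of large numbers, w.h.p.,
$$
|A|\ge qd/4,\qquad\mathcal H_{J'}(\mathbf 1)\le Mqd. \tag{7}
$$

*Step 2: comparison with a larger system.* The law of $J'$ can also be generated as follows. Start from $S$ and add an infinite sequence of sites, with all couplings independent $\mathcal N(0,1/d)$. Keep $S$ and the first $d-n$ added sites whose marks exceed $-M$. This gives the same law because the selection depends only on the marks.

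Since $(1-q)(\frac12+q)>\frac12$, w.h.p. all kept sites lie among the first $\lceil(1+q)d\rceil$ sites, counting $S$. Let $\hat J$ be the full coupling matrix on these first sites. Extend an optimal law for $J'$ by independent Bernoulli$(\varepsilon)$ variables on the sites that were not kept. This shows that
$$
\Omega(\hat J)\ge\Omega(J')+\varepsilon^2\big(\mathcal H_{\hat J}(\mathbf 1)-\mathcal H_{J'}(\mathbf 1)\big).
$$
The matrix $\hat J$ is an unconditioned, rescaled SK matrix. Thus $\mathcal H_{\hat J}(\mathbf 1)=o(d)$, and Lemma 4.2 gives $\Omega(\hat J)=(1+q)^{3/2}\omega d+o(d)$. It follows that, w.h.p.,
$$
\Omega(J')\le(1+q)^{3/2}\omega d+\varepsilon^2\mathcal H_{J'}(\mathbf 1)+o(d).
$$
This statement involves only the law of $J'$, so it holds for the matrix of Step 1. Now use (7), $\omega\le\varepsilon$, $\varepsilon M\le1$ and $(1+q)^{3/2}\le1+2q$ to obtain
$$
\Omega(J')\le\Omega(J)+3q\varepsilon d+o(d).
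$$

*Step 3: testing with $\nu$.* The law $\nu$ is also feasible for $J'$. The $\nu$-average of (6) is therefore at most $4q\varepsilon d+o(d)$. Every term in (6) is nonnegative, and $z_i'-z_i\ge M$ on $A$. With (5) and $4\sqrt2<6$, this gives
$$
\sum_{i\in A}\mathbb E_\nu[y_i\bar y]\le\frac{6q\varepsilon d}M=\frac{\delta q\varepsilon d}8 .
$$
Hence $\sum_{i\in A}\mathbb E_\nu[y_i;\ \bar y>\delta]\le q\varepsilon d/8$. Feasibility and (7) give $\sum_{i\in A}\mathbb E_\nu y_i\ge q\varepsilon d/4$. Subtracting yields $\varepsilon dR_\nu(\delta)\ge q\varepsilon d/8$. ∎

**Non-ultrametric triangles.**

**Lemma 4.5.** *There are $c,\Delta>0$ such that the following holds for all sufficiently small $\varepsilon$. W.h.p., every $c$-optimal $\nu$ has $U_{2\Delta}(\nu)\ge2\cdot10^{-6}\varepsilon^2$.*

*Proof.* Apply Lemma 4.3 with $a=10^{-6}$, and take $c$, $\delta$ and $r$ from its proof. Let $\lambda$ be the restriction of $\nu/\varepsilon$ to $\{\bar y>\delta\}$, and let $T\le1/\delta$ be its total mass. Then $\int y\,d\lambda=\mathbf 1-r$ and $\|r\|^2\le ad$.

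We first show that $T>2$. Integrate the identity
$$
\mathcal H(y)=\tfrac14\mathcal H(2y-\mathbf 1)+\tfrac12\mathbf 1^\top Jy-\tfrac14\mathcal H(\mathbf 1)
$$
against $\lambda$. Items 1 and 2 give
$$
\int\mathcal H\,d\lambda\le(0.1995\,T+0.0015)\,d+o(d).
$$
By item 4, $c$-optimality and (4), the same integral is at least $(0.404-2c)d-o(d)$. Thus $T\ge2.01$ for large $d$.

Write $\lambda=\lambda_1+\lambda_2$, where $\lambda_1$ has mass $0.005$ and consists of the configurations of lowest density, splitting an atom if necessary. Then $\lambda_2$ has mass at least $2.005$. Fix $y$ in the support of $\lambda_1$. Since $\int y^\top y'\,d\lambda(y')\le\|y\|_1$, Markov's inequality gives
$$
\lambda_2\{y':y^\top y'\le0.499\|y\|_1\}\ge2.005-\frac1{0.499}>0.0009 .
$$
Such pairs satisfy $\delta<\bar y\le\bar y'$ and $\rho(y,y')\ge\bar y'+0.002\,\delta$.

A third sample from $\nu$ has density at most $2\varepsilon$ with probability at least $1/2$. Its distances to $y$ and $y'$ are then at most $\bar y'+2\varepsilon$. For $\varepsilon\le\Delta:=\delta/2000$, we conclude that $U_{2\Delta}(\nu)\ge\frac12(0.005\,\varepsilon)(0.0009\,\varepsilon)$. ∎

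**Return to the two-temperature distribution.**

**Lemma 4.6.** *Suppose $\|J\|\le3$, $\tau\le\varepsilon/2$, $\beta_{\min}\in[1/\tau,\infty)$ and $\beta_{\max}\in[1/\tau,\infty]$. After any $\tau$-perturbation, $\mu$ can be coupled to a $c$-optimal law $\nu$ of the unperturbed game, with*
$$
\mathbb E\rho(y,y')\le\tau,\qquad c=8\tau/\varepsilon^2+3\sqrt\tau/\varepsilon .
$$

*Proof.* The perturbed function $F$ is Lipschitz. Choosing $y_i=1$ exactly when $x_i>0$ shows that
$$
F(x)\ge\varepsilon\|x\|_1-(\tfrac32+\tau)d. \tag{8}
$$
So $P(x)$ is well defined, and integration by parts gives $\mathbb E\nabla F=0$ and $\mathbb E[x^\top\nabla F]=d/\beta_{\min}$.

For almost every $x$, we have $\nabla F=\langle y-\varepsilon\mathbf 1+\nabla_xh\rangle_x$. This includes $\beta_{\max}=\infty$, because all active branches have the same gradient wherever they and their maximum are differentiable. Since $\|\nabla_xh\|_\infty\le\tau$,
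$$
\|\mathbb Ey-\varepsilon\mathbf 1\|_\infty\le\tau,\qquad\mathbb E[x^\top(y-\varepsilon\mathbf 1)]\le\tau d+\tau\mathbb E\|x\|_1 .
$$
The conditional entropy of $y$ is at most $d\log2$, so $F\le\langle V+h\rangle_x+\tau d$. Therefore
$$
\mathbb EF\le\mathbb E_\mu\mathcal H+3\tau d+\tau\mathbb E\|x\|_1. \tag{9}
$$
Equations (3), (8) and (9) give $\mathbb E\|x\|_1\le7d/\varepsilon$. As $F\ge\Omega-\tau d$, equation (9) now yields $\mathbb E_\mu\mathcal H\ge\Omega-8\tau d/\varepsilon$.

Finally, correct each coordinate's mean to $\varepsilon$ by random flips in the required direction. This defines $\nu$ and a coupling with $\mathbb E\rho\le\tau$. By (3), the correction costs at most $3d\sqrt\tau$. ∎

### 4.3 Results: Failure of the Hierarchical Ansatz

A property holds **stably at $\varepsilon$** if there is $\tau>0$ such that, w.h.p. over $J$, the law $\mu$ has the property simultaneously for all $\tau$-perturbations, all $\beta_{\min}\in[1/\tau,\infty)$ and all $\beta_{\max}\in[1/\tau,\infty]$. This covers both a fixed temperature ratio and the ordered limit of Ichikawa and Hukushima.

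**Theorem 4.7.** *The SK min-max game has the following properties.*

**(a) The density does not concentrate.** *For every $0<\varepsilon\le0.035$, there is $v>0$ such that $\operatorname{Var}_\mu(\bar y)\ge v$ holds stably at $\varepsilon$.*

**(b) Ultrametricity fails.** *There are $\varepsilon_0,\Delta>0$ such that $U_\Delta(\mu)\ge10^{-6}\varepsilon^2$ holds stably at every $\varepsilon\in(0,\varepsilon_0]$.*

**(c) Unboundedly many densities coexist.** *There are disjoint closed intervals $I_1,I_2,\ldots\subset(0,1]$ and positive constants $c_j,\varepsilon_j$ such that, for every $\ell\ge1$, the inequalities*
$$
\mu(\bar y\in I_j)\ge c_j\varepsilon,\qquad j=1,\dots,\ell,
$$
*hold stably at every $\varepsilon\in(0,\varepsilon_\ell]$.*

*Proof.* In each part, fix $\varepsilon$ and take $\nu$ from Lemma 4.6. By decreasing $\tau$, we can make $\nu$ $c$-optimal for any prescribed $c>0$.

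(a) We have $\sqrt{H(\varepsilon)}\le\sqrt{H(0.035)}<0.39$. By continuity, there is $C_\varepsilon$ such that $u\sqrt{H(u)}\le0.395\,\varepsilon+C_\varepsilon(u-\varepsilon)^2$ on $[0,1]$. For $c\le0.004$, items 3 and 4 then give $C_\varepsilon\operatorname{Var}_\nu(\bar y)\ge0.005\,\varepsilon-o(1)$. The coupling changes the variance by at most $4\tau$.

(b) Apply Lemma 4.5, and couple three independent samples. Except with probability $12\tau/\Delta$, each sample moves by at most $\Delta/4$. Hence $U_\Delta(\mu)\ge U_{2\Delta}(\nu)-12\tau/\Delta$, which suffices for small $\tau$.

(c) Start from $\delta_1=1/2$. Given $\delta_j$, let $q_j$ be the corresponding constant in Lemma 4.4. Apply Lemma 4.3 with $a=q_j/16$, and let $\delta_j'$ be the smaller of its threshold and $\delta_j/2$. Put
$$
\delta_{j+1}=\delta_j'/8,\qquad I_j=[\delta_j'/2,\,2\delta_j].
$$
These intervals are disjoint. For small $\varepsilon$ and then small $\tau$, both lemmas apply for all $j\le\ell$. They give
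$$
\nu(\delta_j'<\bar y\le\delta_j)\ge\varepsilon\big(R_\nu(\delta_j)-R_\nu(\delta_j')\big)\ge\varepsilon q_j/16 .
$$
Under the coupling, the density changes by more than $\delta_j'/2$ with probability at most $2\tau/\delta_j'$. The claim follows with $c_j=q_j/32$. ∎

The obstruction also affects the value. For small $\varepsilon$, Lemma 4.5 shows that every feasible strategy with ultrametric support loses at least $c\varepsilon d$. By item 3, a feasible strategy whose density concentrates earns at most $\varepsilon\sqrt{H(\varepsilon)}\,d+o(d)$. This falls short of $\Omega$ by a factor that diverges as $\varepsilon\to0$.

## 5 Related Work

Negative replica numbers were studied by Dotsenko, Franz and Mézard (1994) and applied to games by Varga (1998). Varga considered an SK model with an adversarial binary field and asked whether replica symmetry breaking would repair his RS calculation. Our game has real fields and biased spins, so it does not settle his question. Ichikawa and Hukushima (2024) and Ichikawa (2026) use two-level hierarchical ansätze. Bosch (2026) applies Ghirlanda–Guerra perturbations to the minimizer, whose marginal is an ordinary Gibbs measure. Our obstruction concerns the maximizer.

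Non-ultrametric Gibbs measures were known before. Arguin and Kistler (2009) give an example, and show that a perturbation of order $\log d$ makes it ultrametric. Our examples resist all perturbations of size $\tau d$ in the sense of Section 2. We know of no earlier example with this stability.

Several of our tools are borrowed:

- Dividing replicas into groups with different magnetizations is the vector symmetry breaking of Dotsenko and Mézard (1997).
- The upper bound in Theorem 3.2 adapts the classical support bound for convex games (Bohnenblust, Karlin and Shapley, 1950).
- Bounding a variance at a contact point, as in Proposition 2.1, follows Mourrat (2021).
- The sampling step in Lemma 4.2 follows Lipton and Young (1994).
- Appendix B uses spectral rounding in the manner of Aizenman, Lebowitz and Ruelle (1987), with the eigenspace projector of Montanari and Sen (2016).

## 6 Conclusion

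This study identifies a limit of the two-temperature replica method. For block games, the RS formula can be repaired with at most one more group than the coupling rank, and this number is sharp. In general the repair cannot be hierarchical. In the SK game, no fixed number of densities describes the maximizer for all $\varepsilon$.

The thresholds in Theorem 4.7(b) and (c) are extremely small as proved, and their true values remain open. So does the question of whether infinitely many densities coexist at a fixed $\varepsilon$. Our examples are non-concave in the maximizer, and they do not contradict replica predictions for convex-concave games.

## A Proofs for Bilinear Games

### A.1 Proof of Proposition 3.1

Put $s=2m-1$ and $t=2n-1$, so that $Q=st+t^2/4-5/4$. The RS equations are
$$
s=-\tanh(\beta_{\min}t),\qquad t=\tanh\big(\beta_{\max}(s+t/2)\big).
$$
For $0<t\le1$, concavity gives $\tanh(\beta_{\min}t)\ge t\tanh1>t/2$. The right side of the second equation is then negative, which is impossible. By symmetry, the only solution is $s=t=0$.

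The function $\max_nG$ is convex and even in $s$, so its minimum is at $s=0$. Consequently,
$$
f-G(\tfrac12,\tfrac12)=\max_{|t|\le1}\Big[\frac{t^2}4-\frac{\log2-H(\frac{1+t}2)}{\beta_{\max}}\Big].
$$
Since $\log2-H(\frac{1+t}2)=t^2/2+O(t^4)$, this is positive for $\beta_{\max}>2$. At zero temperature it tends to $1/4$, and $G(\frac12,\frac12)$ tends to $-5/4$. Finally, $\max_t\min_sQ=\max_t(t^2/4-|t|)-5/4=-5/4$. ∎

### A.2 Construction of the game

The private sites make $\xi^1,\dots,\xi^K$ affinely independent. Write the orthogonal projection of $y$ onto their affine hull as $\sum_at_a(y)\xi^a$, where $\sum_at_a=1$. Put
$$
D(y)=\frac1d\Big\|y-\sum_at_a(y)\xi^a\Big\|^2\in[0,1].
$$
Let $x$ consist of $K$ classes of $d$ bits, and put $s_a=m_a-1/2$. Define
$$
V(x,y)=d\big[-D(y)+s^\top(t(y)-\pi)+\|s\|^2\big]. \tag{10}
$$
Classify the sites of $y$ by their type $(\xi_i^1,\dots,\xi_i^K)$. The map $t$ is an affine function of the class means, with linear part of rank $K-1$. Since $\|y\|^2=\mathbf 1^\top y$ on the cube, $D$ is a quadratic polynomial in the class means. Thus (10) is a block game of coupling rank $K-1$.

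Averaging over $y=\xi^a$ with weights $\pi_a$ gives
$$
\max_yV(x,y)\ge d\|s\|^2,\qquad\text{with equality at }s=0. \tag{11}
$$

Below, $C$ denotes constants that depend only on $\alpha$ and $K$. We claim that each $y$ has an index $a(y)$ with
$$
\|t(y)-e_{a(y)}\|_\infty\le C\sqrt{D(y)},\qquad\rho(y,\xi^{a(y)})\le CD(y). \tag{12}
$$
The projection equals $t_a$ on the private sites of $\xi^a$. Each $t_a$ is therefore within $u=(D/\min_a\alpha_{e_a})^{1/2}$ of $\{0,1\}$. If $Ku<1$, the rounded coordinates sum to one and so form a unit vector. Otherwise $\|t-e_1\|_\infty\le1+u\le(K+1)u$. This proves the first bound. The second follows from the Euclidean triangle inequality. By continuity, the first bound extends to all real vectors $n$ of class means.

### A.3 Proof of Theorem 3.2

*Sufficiency.* Let $m$ minimize $\max_nG$, and let $\mathcal M$ be the compact set of maximizers of $G(m,\cdot)$. The entropy has infinite slope at the boundary, so $m$ and all points of $\mathcal M$ are interior.

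The compact set $\{\nabla_mG(m,n):n\in\mathcal M\}$ lies in an affine space of dimension $k$. If its convex hull missed the origin, some direction would have a uniformly negative inner product with all its elements. By Danskin's formula for the directional derivative of a maximum, that direction would decrease $\max_nG$. Hence the hull contains the origin. Carathéodory's theorem now gives a solution of (2) with $L\le k+1$ and value $f$.

*Necessity.* Take the game (10) with $K=k+1$, and put $\eta=(K/\beta_{\min}+1/\beta_{\max})\log2$. Then $|G-Q|\le\eta$, and (11) gives $f\ge-\eta$.

Consider a saddle point with at most $k$ groups. Since $G$ is convex in $m$, its value is $\min_m\sum_bw_bG(m,n^b)$. Some index $a$ differs from every $a(n^b)$. Put $D_*=\sum_bw_bD(n^b)$. Then (12) and Jensen's inequality give $\sum_bw_bt_a(n^b)\le C\sqrt{D_*}$. Evaluating at $s=ue_a$, with $0<u\le1/2$, bounds the value by
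$$
-D_*+Cu\sqrt{D_*}-u\pi_a+u^2+\eta\le-u\min_{a'}\pi_{a'}+(1+C^2/4)u^2+\eta .
$$
For a small fixed $u$, the right side equals $-2c+\eta$ with $c>0$. The claim follows once $\eta\le c/2$. ∎

### A.4 Proof of Theorem 3.3

Use the game (10), and write $W=V+h$ and $\beta=\beta_{\min}$.

*Localization.* By (11), $F\ge d\|s\|^2-\tau d$ everywhere, and $F\le2\tau d$ when $s=0$. At least a fraction $(d+1)^{-K}$ of all $x$ have $s=0$. Hence
$$
P(\|s\|^2>4\tau)\le(d+1)^Ke^{-\beta\tau d}.
$$
Given $x$, the event $W<\max_yW-\tau d$ has probability at most $(2/e)^d$. Outside these two events, $V\ge d\|s\|^2-3\tau d$, and so $D(y)\le C\sqrt\tau$. By (12), with probability tending to one,
$$
\|s\|\le2\sqrt\tau,\qquad\|t(y)-e_{a(y)}\|_\infty\le C\tau^{1/4},\qquad\rho(y,\xi^{a(y)})\le C\sqrt\tau. \tag{13}
$$
For small $\tau$, this proves the first assertion.

*Weights.* Let $x^-$ be obtained from $x$ by changing one bit of class $a$ from $1$ to $0$. Jensen's inequality gives $F(x^-)-F(x)\ge\langle W(x^-,y)-W(x,y)\rangle_x$, and this also holds for $\beta_{\max}=\infty$. A second application of Jensen's inequality gives
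$$
\frac{P(x^-)}{P(x)}\le\big\langle e^{\beta(W(x,y)-W(x^-,y))}\big\rangle_x\le\big\langle e^{\beta(t_a(y)-\pi_a+2s_a+\tau)}\big\rangle_x .
$$
Multiply by $P(x)$, sum over all $x$ in which that bit equals $1$, and average over the $d$ bits of the class. The result is
$$
\mathbb E[\tfrac12-s_a]\le\mathbb E\big[(\tfrac12+s_a)\,e^{\beta(t_a-\pi_a+2s_a+\tau)}\big].
$$
The integrand is bounded uniformly in $d$. On the event (13), $a(y)=a$ implies $y\in B_a$. Therefore
$$
\frac{1-4\sqrt\tau}{1+4\sqrt\tau}\le e^{\beta(C\tau^{1/4}-\pi_a)}\big(1+(e^\beta-1)\mu(B_a)\big)+o(1).
$$
Choose $\tau$ so that $C\tau^{1/4}\le\zeta/2$ and the left side is at least $e^{-\zeta^2/2}$. Since $\beta\ge\zeta$, the left side is then at least $e^{-\beta\zeta/2}$. Rearranging proves the second assertion. ∎

## B Proof of Lemma 4.1

Add independent $\mathcal N(0,2/d)$ diagonal entries to $J$ to obtain a matrix $W$ from the Gaussian orthogonal ensemble. We use the semicircle law and the standard facts that, w.h.p., $\|W\|=2+o(1)$, $\|W-J\|=o(1)$ and $\max|J_{ij}|=O(\sqrt{\log d/d})$.

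**Item 1** follows from these facts and from $\operatorname{Var}\mathcal H(\mathbf 1)\le d/2$.

**Item 2.** For two sign vectors with overlap $u$, the increment of $\sigma^\top W\sigma/2$ has variance $d(1-u^2)\le2d(1-u)$. The right side is the increment variance of $g^\top\sigma$ for a standard Gaussian vector $g$. The Sudakov–Fernique inequality bounds the expected maximum by $\sqrt{2/\pi}\,d<0.7979\,d$. Gaussian concentration gives the claim.

**Item 3.** There are at most $e^{dH(u)}$ configurations of density $u$, and each has $\operatorname{Var}\mathcal H\le du^2/2$. The probability that one of them exceeds $du\sqrt{H(u)}+d^{3/4}$ is at most $e^{-\sqrt d}$. Sum over the possible densities.

**A rounding identity.** Fix $t>0$, and let $\theta=\Pr(\mathcal N(0,1)>t)$. Let $\Sigma$ be a correlation matrix whose off-diagonal entries are $O(\sqrt{\log d/d})$. Draw $g\sim\mathcal N(0,\Sigma)$ and independent variables $b_i\sim\text{Bernoulli}(r_i)$. Put $y_i=b_i\mathbb 1\{g_i>t\}$, so that $\mathbb Ey=\theta r$.

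Expanding the bivariate Gaussian distribution at zero correlation gives
$$
\Pr(g_i>t,\ g_j>t)=\theta^2+\varphi(t)^2\Sigma_{ij}+O(\Sigma_{ij}^2).
$$
Moreover, $\sum_{i\ne j}|J_{ij}|\Sigma_{ij}^2=O(d^{1/2}\log^{3/2}d)$. Uniformly in $r\in[0,1]^d$, we obtain
$$
\mathbb E\mathcal H(y)=\theta^2\mathcal H(r)+\frac{\varphi(t)^2}2\sum_{i\ne j}J_{ij}\Sigma_{ij}r_ir_j+o(d). \tag{14}
$$

**Item 4.** Choose $\gamma>0$ so that, w.h.p., the top $n=\lfloor\gamma d\rfloor$ eigenvalues of $W$ exceed $1.999$. Let $\Pi$ be $d/n$ times the projector onto their eigenspace, which is a uniformly random subspace. Concentration of the projected lengths of $e_i$ and $e_i\pm e_j$ gives $\max_{i,j}|(\Pi-I)_{ij}|=O(\sqrt{\log d/d})$ w.h.p.

Put $\Lambda=\operatorname{diag}(\Pi)^{-1/2}$ and $\Sigma=\Lambda\Pi\Lambda$. Then
$$
\operatorname{tr}(J\Sigma)\ge\operatorname{tr}(W\Pi)-d\,\|\Lambda J\Lambda-W\|\ge1.999\,d-o(d).
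$$
Take $r=\mathbf 1$ and $t=0.6$, for which $\theta=0.27425\ldots$ and $\varphi(t)^2/\theta>0.4048$. Equation (14) gives a law with mean $\theta\mathbf 1$ and $\mathbb E\mathcal H\ge0.404\,\theta d$. Use this law with probability $\varepsilon/\theta<1$, and use $y=0$ otherwise. The mixture is feasible and has the required energy.

**Item 5.** Let $N$ have zero diagonal and off-diagonal entries $J_{ij}^2-1/d$. These entries are centered and independent up to symmetry, so $\mathbb E\operatorname{tr}N^4=O(1/d)$. Hence $\|N\|=o(1)$ w.h.p., and uniformly in $r$,
$$
\sum_{i\ne j}J_{ij}^2r_ir_j=d\,\bar r^2+o(d).
$$
Take $\Sigma=I+J/3$ and $t=\sqrt{15/a}$, which defines $\theta(a)$. We have $\varphi(t)\ge t\theta$ and $\mathcal H(r)\ge-\frac32d\,\bar r$. For $\bar r\ge a$, equation (14) gives
$$
\mathbb E\mathcal H(y)\ge\theta^2d\Big(\frac{t^2\bar r^2}6-\frac{3\bar r}2\Big)-o(d)\ge\theta^2ad-o(d).\qquad∎
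$$
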